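# A Short Proof of Separation for the Discrete Memoryless Relay Channel with Structured Interference and a Clean Orthogonal Direct Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay channel is considered in which a multihop link, impaired by the codeword of an external interferer, runs in parallel with an orthogonal, interference-free direct link. The source knows the interfering codeword in advance. For discrete memoryless links, Bakanoğlu, Erkip, Simeone and Shamai stated that capacity is attained by sending independent messages on the two links, with a direct-link signal that is independent of the interference. A short proof of this statement is given. It uses only the point-to-point coding theorem with its Fano converse, Markov's inequality and the union bound. It applies to every interferer codebook, and also to constant-gain Gaussian links under separate per-codeword power constraints. No multiletter capacity formula is needed.

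## I. Introduction

A source that knows an interferer's codeword can precode against it, describe it to a relay, or help the destination to decode it. The last option looks attractive when the source has a clean link to the destination, since a few bits about the interference might unlock many message bits on the impaired path.

Bakanoğlu, Erkip, Simeone and Shamai [1] examined this possibility for a relay channel made of a multihop link and an orthogonal direct link. Their general capacity result, [1, Proposition 4.1], says that there is no such gain in the discrete memoryless model: the direct link may as well carry fresh data. That result is the subject of this paper. The achievable rates that [1] derives for other models are not revisited.

Our proof rests on one observation. *Once the multihop output is fixed, the destination's decoder is a decoder for the direct link alone.* It can therefore recognize reliably only as many messages as the direct link can carry. These messages form a list, and thinning the message set by roughly the list size makes the direct link unnecessary.

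### A. Related Work

Coding with an independent and identically distributed (i.i.d.) state known at the encoder goes back to Gel'fand and Pinsker [2]. Marić, Liu and Goldsmith [3] showed that one can do better when the state is a codeword. The question in [1] was prompted by a related result of Somekh-Baruch, Shamai and Verdú [4] for i.i.d. states. The proof in [1] passes through a multiletter formula for the multihop capacity. That formula is incorrect in general, as Sec. III-A shows. All our comments concern the arXiv version of [1].

Additivity of capacity for parallel channels was studied by Shannon [5] and Wyner [6]. Jalali, Effros and Ho [7, Sec. V-B] remove a noiseless link entering a terminal by means of a mutual information bound and an outer code over many blocks. Koetter, Effros and Médard [8] replace noisy links by noiseless ones in memoryless networks. These last two methods use independent repetitions of the network, which a single interfering codeword does not provide.

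The tools used here are classical. List decoding appears in Elias [9]. The closest precedent we know for our first step is Theorem 1 of Shannon, Gallager and Berlekamp [10], which splits a block into two parts and relates list decoding on one to coding on the other. Our second step is Shannon's random selection of a code. The principle behind it, that capacity limits the ratio of the number of messages to the list size, is treated for general channels by Somekh-Baruch [11]. None of [1]–[11] is invoked in the proofs.

### B. Contributions and Organization

We prove [1, Proposition 4.1] in full by turning any code for the relay channel into a code *of the same length* for the multihop link. No expression for the multihop capacity is needed, and hence no coding theorem for that link. The converse also uses no typicality, strong converse or channel simulation.

Sec. II gives the model. Sec. III states the result, extends it to Gaussian links with per-codeword power constraints, and compares the proof with that of [1]. The converse is in the Appendix.

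## II. System Model

The model is that of [1, Sec. IV]. The source $S$ has inputs $X_{SR}$ and $X_{SD}$. The relay $R$ observes $Y_R$ and sends $X_R$, the interferer sends $X_I$, and the destination $D$ observes $(Y_{D_1},Y_{D_2})$. In the discrete memoryless (DM) model, all alphabets are finite and each channel use has the law

$$
P_{Y_R|X_{SR}X_R}\;P_{Y_{D_2}|X_RX_I}\;P_{Y_{D_1}|X_{SD}}. \tag{1}
$$

The first two factors form the multihop link $S-R-D$, and the third is the direct link $S-D$. Logarithms are to base 2.

At blocklength $n$, the interferer has a codebook $\mathcal B$ of rate $R_I$, known to all nodes. It sends the codeword $X_I^n$ indexed by its message $W_I$. We allow $\mathcal B$ to have any distribution. This covers both a randomly generated codebook, as in [1], and any fixed codebook.

An $(n,M,\epsilon)$ *code* carries a message $W$ that is uniform on $\{1,\dots,M\}$ and independent of $(\mathcal B,W_I)$. It consists of

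- a source encoder $(W,W_I)\mapsto(X_{SR}^n,X_{SD}^n)$;
- relay functions $Y_R^{i-1}\mapsto X_{R,i}$, for $i=1,\dots,n$;
- a decoder that estimates $W$ from $(Y_{D_1}^n,Y_{D_2}^n)$ with average error probability at most $\epsilon$.

All these maps may depend on $\mathcal B$. A *multihop code* is one that makes no use of the direct link.

A rate $R$ is achievable if there are $(n,M_n,\epsilon_n)$ codes with $\epsilon_n\to0$ and $\liminf_n\frac1n\log M_n\ge R$. The capacity $C$ is the supremum of achievable rates. The multihop capacity $C_{SRD}$ is defined in the same way with multihop codes. Finally, let

$$
C_{SD}=\max_{P_{X_{SD}}}I(X_{SD};Y_{D_1}).
$$

Write $Y=(Y_{D_2}^n,\mathcal B)$ for what the destination knows apart from the direct link. In (1), $X_{SD}$ and $Y_{D_1}$ occur only in the last factor, and neither the source nor the relay observes $Y_{D_1}$. This gives the only property of the network that the converse needs.

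**(P)** Given $(W,X_{SD}^n,Y)$, the output $Y_{D_1}^n$ has the law $P^n_{Y_{D_1}|X_{SD}}(\,\cdot\,|X_{SD}^n)$. The law of $(W,Y)$ does not depend on what is sent on the direct link.

We also use the two halves of the point-to-point coding theorem [12, Secs. 7.7 and 7.9].

**(F1)** Every rate below $C_{SD}$ is achievable on the direct link alone.

**(F2)** A length-$n$ code for the direct link with $K$ equiprobable messages and error probability at most $\eta<1$ satisfies Fano's bound $\log K\le 1+\eta\log K+nC_{SD}$. Equivalently,

$$
K\le 2^{(nC_{SD}+1)/(1-\eta)}.
$$

## III. On the Optimality of Separate Transmission

We begin with the DM model.

**Proposition 3.1** (stated in [1, Proposition 4.1])**.** *For the DM model (1), with any fixed or random interferer codebooks,*

$$
C=C_{SD}+C_{SRD}. \tag{2}
$$

*Every rate below $C$ is achieved by sending independent messages on the two links, with $X_{SD}^n$ independent of the interference.*

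*Proof:* Fix $\delta>0$ and let $W=(W',W'')$ have independent uniform components. Send $W'$ with multihop codes that achieve the rate $C_{SRD}-\delta$. Send $W''$ with direct-link codes that achieve the rate $C_{SD}-\delta$, which exist by (F1). Decode the two parts separately. The error probability is at most the sum of two vanishing terms, so $C_{SD}+C_{SRD}-2\delta$ is achievable. Moreover, $X_{SD}^n$ is a function of $W''$ alone and is thus independent of $(W',W_I,\mathcal B)$.

The reverse inequality $C\le C_{SD}+C_{SRD}$ is proved in the Appendix. ∎

The same proof applies to the Gaussian model

$$
\begin{aligned}
Y_{R,i}&=h_{SR}X_{SR,i}+Z_{R,i},\\
Y_{D_1,i}&=h_{SD}X_{SD,i}+Z_{D_1,i},\\
Y_{D_2,i}&=h_{RD}X_{R,i}+h_IX_{I,i}+Z_{D_2,i},
\end{aligned} \tag{3}
$$

where the gains are known constants and the noises are independent $\mathcal{CN}(0,1)$ variables. We require every transmitted word to satisfy

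$$
\|x_{SR}^n\|^2\le nP_{SR},\qquad \|x_{SD}^n\|^2\le nP_{SD},\qquad \|x_R^n\|^2\le nP_R. \tag{4}
$$

**Proposition 3.2.** *For the Gaussian model (3) under the per-codeword constraints (4), Proposition 3.1 holds with $C_{SD}=\log(1+|h_{SD}|^2P_{SD})$.*

*Proof:* Property (P) is unchanged, and (F1) and (F2) hold for codewords in the ball $\|x\|^2\le nP_{SD}$ [12, Secs. 9.1 and 9.2]. In the Appendix, let $x$ range over this ball. The function $e$ in (5) is continuous in $x$ and measurable in $y$. Its minimum over the ball is thus an infimum over a countable dense set, so the lists (6) are measurable. The multihop code built there reuses the original source words and relay functions, and hence obeys (4). ∎

*Remark 3.1:* A Gaussian extension is mentioned without proof in [1], with the power constraints imposed in expectation. We make no claim for that variant. The two Gaussian capacity values in [1, Proposition 4.2] are cut-set bounds, so their converses do not require it.

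### A. Discussion

The proof in [1] uses the Markov chain $W-X_{SR}^n-Y_{D_2}^n$ to bound $I(W;Y_{D_2}^n)$ by $I(X_{SR}^n;Y_{D_2}^n)$. It then identifies the maximum of the latter with the multihop capacity. Both steps can fail, because $X_{SR}^n$ may depend on the interference.

To see this, take binary alphabets, $Y_{D_2}=X_I$, and a fixed interferer codebook of $2^{nR_I}$ distinct, equiprobable words, with $R_I>0$. The multihop output is independent of the message, so $C_{SRD}=0$. Yet the choice $X_{SR}^n=X_I^n$ gives

$$
\tfrac1n I(X_{SR}^n;Y_{D_2}^n)=R_I>0 .
$$

If instead $W$ is uniform on $\{0,1\}^n$ and $X_{SR}^n=W\oplus X_I^n$, then $I(W;Y_{D_2}^n|X_{SR}^n)=nR_I$, so the Markov chain fails too. The formula belongs only to the proof of [1, Proposition 4.1]. The statement itself is operational and is exactly what Proposition 3.1 establishes.

A natural repair is to keep $I(W;Y_{D_2}^n)$ and achieve it with an outer code over $k$ blocks, as in [7]. This works for i.i.d. interference. Here, however, the interference at length $kn$ is one word of a new codebook, rather than $k$ independent words of the old one, so a further argument would be needed. The proof in the Appendix avoids the issue by keeping the blocklength and the interferer's codebook unchanged.

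## IV. Conclusion

In the DM model, an orthogonal, interference-free direct link adds exactly its own capacity to that of the multihop link, even when the source knows the interference. The same holds for constant-gain Gaussian links with separate per-codeword power constraints. The reason is that the direct link can resolve only a list of about $2^{nC_{SD}}$ messages, whatever the source chooses to send on it.

## Appendix: Proof of the Converse in Proposition 3.1

Fix an $(n,M,\epsilon)$ code with $0<\epsilon<1$, and write its decoder as $g(Y_{D_1}^n,Y)$. Set

$$
\eta=\sqrt\epsilon,\qquad L=2^{(nC_{SD}+1)/(1-\eta)},\qquad m=\Big\lceil \frac{M}{nL}\Big\rceil .
$$

We construct an $(n,m,\eta+1/n)$ multihop code.

*1) The multihop output determines a short list.* For a direct-link input word $x$, a value $y$ of $Y$ and a message $w$, define

$$
e(x,y,w)=P^n_{Y_{D_1}|X_{SD}}\big(\{z: g(z,y)\ne w\}\,\big|\,x\big), \tag{5}
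$$

$$
\mathcal L(y)=\{w:\ e(x,y,w)\le\eta\ \text{ for some }x\}. \tag{6}
$$

Fix $y$ and choose one such $x$ for each $w\in\mathcal L(y)$. These words, with the decoder $g(\cdot,y)$, form a direct-link code in which every message has error probability at most $\eta$. By (F2),

$$
|\mathcal L(y)|\le L\quad\text{for every }y. \tag{7}
$$

By (P), the error probability of the original code is $\mathbb E[e(X_{SD}^n,Y,W)]$, which is therefore at most $\epsilon$. Whenever $W\notin\mathcal L(Y)$, we have $e(X_{SD}^n,Y,W)>\eta$. Markov's inequality gives

$$
\Pr[W\notin\mathcal L(Y)]\le\epsilon/\eta=\eta. \tag{8}
$$

*2) A random subcode resolves the list.* Draw $V_1,\dots,V_m$ uniformly from $\{1,\dots,M\}$, independently of each other and of everything else. To send $j\in\{1,\dots,m\}$, run the original code on the multihop link with the message $V_j$. The destination outputs the first index $k$ with $V_k\in\mathcal L(Y)$, or outputs 1 if there is none.

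Suppose $j$ is sent. An error requires that $V_j\notin\mathcal L(Y)$, or that $V_k\in\mathcal L(Y)$ for some $k\neq j$. By (P), the pair $(V_j,Y)$ is distributed as $(W,Y)$ in the original code. Each $V_k$ with $k\ne j$ is uniform and independent of $Y$. By (7), (8) and the union bound, the error probability is at most

$$
\eta+(m-1)\frac LM\le\eta+\frac1n .
$$

This bound also holds after averaging over $j$, so some fixed choice of $V_1,\dots,V_m$ gives the required multihop code.

*3) Rates.* Let $R$ be achieved by $(n,M_n,\epsilon_n)$ codes. Since $\epsilon_n$ is only an upper bound, we may take $0<\epsilon_n<1$ for all large $n$. The resulting multihop codes have error probability at most $\sqrt{\epsilon_n}+1/n\to0$, and their sizes satisfy

$$
\frac{\log m_n}{n}\ \ge\ \frac{\log M_n}{n}-\frac{C_{SD}+1/n}{1-\sqrt{\epsilon_n}}-\frac{\log n}{n}.
$$

The right side has lower limit at least $R-C_{SD}$. Hence $R-C_{SD}\le C_{SRD}$ for every achievable $R$, which proves $C\le C_{SD}+C_{SRD}$. ∎
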